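\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{{\bf P}}
\newcommand{\Pt}{\widetilde{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{{\textstyle \frac12}}

\begin{document}
\title{Truthful, Asymptotically Fair Division\\ into Connected Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study truthful cake cutting when each of $k$ players must receive
  a single interval. Preferences are arbitrary non-atomic probability
  measures on $[0,1]$, there are no payments, and part of the cake may
  be left unallocated. We show that there exists a mechanism that is
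  truthful in expectation and that, with probability one, gives every
  player an interval worth at least $(1-o(1))/k$ to her, as
  $k\to\infty$. Even without truthfulness no more than $1/k$ can be
  guaranteed, so the cost of truthfulness vanishes as the number of
  players grows.

  The cost is never zero: for every $k\geq 2$, no mechanism with
  connected pieces that is truthful in expectation guarantees more
  than $1/(k+1)$. We also give a version of the positive result for
  indivisible goods arranged on a line, with an additional loss of two
  goods per player.
\end{abstract}

\section{Introduction}
When the ``cake'' in a fair division problem is a stretch of coast, or
time on a shared machine, a player has little use for a share made of
many small fragments. She wants one connected piece, and she wants it
to be worth her fair share. Since her preferences are private, the
rule that produces this piece should also give her no reason to
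misreport them.

Any two of connectedness, fairness and truthfulness can be had by
known methods. In this paper we ask how close one can come to having
all three.

\subsection{Background}
A division among $k$ players is {\em fair}, or {\em proportional}, if
everyone values her own piece at $1/k$ or more. The moving knife
procedure of Dubins and Spanier~\cite{DS} and the recursive procedure
of Even and Paz~\cite{EP} both find a fair division of $[0,1]$ into
$k$ intervals. In both, a player who knows the others' preferences can
gain by lying.

Mossel and Tamuz~\cite{MT}, and independently Chen, Lai, Parkes and
Procaccia~\cite{CLPP}, showed that randomization reconciles fairness
with truthfulness. Their mechanism finds $k$ sets, each worth exactly
$1/k$ to every player, and hands them out in random order. Every
outcome is fair, and no lie changes a player's expected utility. The
sets, however, are far from connected: such a partition may need
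$k(k-1)$ cuts~\cite{Alon}. The finite, approximately fair version due
to Br\^anzei and Miltersen~\cite{BM} fragments the cake as well.

\subsubsection{Truthfulness}
For deterministic mechanisms and general preferences the known results
are mostly negative. Bu, Song and Tao~\cite{BST} show that no such
mechanism for two players is truthful and fair, whatever the shape of
the pieces. For connected pieces, Bei et al.~\cite{BCHTW} prove an
impossibility theorem for envy-freeness, and Menon and
Larson~\cite{ML} prove one for approximate proportionality. Fair
connected divisions have been obtained under weaker incentive
requirements, such as the risk-averse truthfulness of~\cite{BST}.

We use the same requirements as~\cite{MT}: the truth must maximize a
player's {\em expected} utility, while her share must be guaranteed
{\em in every outcome}. The second requirement is what makes the
problem hard, since giving the whole cake to a random player is
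truthful, connected and fair in expectation. This combination has
recently been studied for indivisible goods, without
connectedness~\cite{BFM,MTW}. For connected pieces and general
measures we know of no earlier mechanism of this kind that guarantees
even a constant fraction of $1/k$.

\subsection{Our Results}
\subsubsection{Non Atomic Measures}
In the following two theorems the players may declare any non-atomic
probability measures on $[0,1]$, and the mechanism may leave part of
the cake unallocated.

\begin{theorem}
  \label{thm:main}
  For every $\eps>0$ there is a $k_0$ such that for all $k\geq k_0$
  there exists a mechanism for $k$ players that is truthful in
  expectation and that, with probability one, gives each player a
  single interval worth at least $(1-\eps)/k$ by her declared measure.
\end{theorem}

The threshold $k_0$ does not depend on the measures, which need not
have densities. When $k<k_0$ one can add fictitious players. Hence a
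guarantee of $c/k$, with an absolute constant $c>0$, is possible for
every $k$. Some loss is unavoidable:

\begin{theorem}
  \label{thm:impossible}
  Let $k\geq 2$ and $\alpha>1/(k+1)$. No mechanism that is truthful in
  expectation gives each player, with probability one, a single
  interval worth at least $\alpha$ by her declared measure.
\end{theorem}

Like the continuous results of~\cite{MT}, Theorem~\ref{thm:main} is an
existence theorem, and we make no claim about computation. We do not
know whether $1/(k+1)$ can be attained, or whether the theorem remains
true when the whole cake must be allocated.

The proof uses several familiar ideas. Prices that grow exponentially
with demand appear in the auctions of Bartal, Gonen and
Nisan~\cite{BGN}. Discarded cake takes the place of money in the work
of Cole, Gkatzelis and Goel~\cite{CGG}. Hiding one player's influence
by noise is the idea behind differential privacy, brought to mechanism
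design by McSherry and Talwar~\cite{McT}. Fixing truthful marginals
first, and then realizing them exactly by a lottery, is the method of
Lavi and Swamy~\cite{LS}. The additional difficulty here is that the
lottery may never leave a player short, however small the probability.

\subsubsection{Indivisible Goods}
Suppose that indivisible goods lie on a line and utilities are
additive. For $k\geq k_0$ we obtain a mechanism, truthful in
expectation, that gives each player a block of consecutive goods. The
block is always worth at least a $(1-\eps)/k$ fraction of her total
utility, less twice her utility for her best good. Some goods may
remain unallocated.

\section{Continuous Truthful Mechanisms}
\subsection{Connected Divisions}
The cake is $[0,1]$, and preferences are non-atomic Borel probability
measures. A {\em division} is a list of $k$ disjoint open intervals,
one for each player. A {\em mechanism} assigns a distribution over
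divisions to each list $\mu_1,\ldots,\mu_k$ of declared measures. It
is {\em truthful} if, whatever the others declare, each player
maximizes the expected true value of her interval by declaring her
true measure. It {\em guarantees} $\alpha$ if, for all declarations,
with probability one each player $i$ gets an interval of
$\mu_i$-measure at least $\alpha$.

We begin with the impossibility result, whose proof also shows the
main obstacle to a positive one. A player whose measure is
concentrated in a small region acts as a wall: no other player's
interval may ever cross her.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
  Suppose that a truthful mechanism guarantees $\alpha$. Choose
  $\beta$ with $1/(k+1)<\beta<\min(\alpha,1/k)$ and put
  $w=1-(k-1)\beta$, so that $0<w<2\beta$. Take disjoint intervals of
  positive length which are, from left to right,
  \[
  A_1,\ L,\ A_2,\ M,\ A_3,\ R,\ A_4,\ B_3,\ E_3,\ \ldots,\ B_k,\ E_k.
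  \]
  All measures below are uniform within each of these intervals and
  vanish outside them. Each player $j\geq3$ puts all her weight on
  $B_j$. Players 1 and 2 both put weight $\beta$ on $M$ and on every
  $E_j$. Player 1 puts her remaining weight $w$ on $L$, and player 2
  puts hers on $R$.

  The interval of player 1 or 2 cannot contain any $B_j$. If it meets
  some $E_j$, it is therefore worth at most $\beta<\alpha$. So it
  meets no $E_j$, and it is worth at most $w+\beta$.

  Now let player 1 lie. She keeps her weights on the $E_j$, but
  declares $w/2$ on $A_1$, $w/2$ on $A_3$ and $\beta$ on $A_4$. As
  before, her interval meets no $E_j$. Each of $A_1,A_3,A_4$ has
  declared weight less than $\alpha$, so her interval meets two of
  them. It cannot contain $R$, since player 2 cannot be satisfied by
  $M$ alone. Hence it meets $A_1$ and $A_3$, and so contains $L$ and
  $M$. The lie thus earns her $w+\beta$ with certainty.

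  By truthfulness she expects at least $w+\beta$ when she tells the
  truth, and so she then almost surely receives all of $M$, up to a
  null set. The same holds for player 2, who could declare $w/2$ on
  $A_2$, $w/2$ on $A_4$ and $\beta$ on $A_1$. This is a contradiction.
\end{proof}

\subsection{Truthful Mechanisms}
Fix $0<\eps<1/100$. We construct, for large $k$, a truthful mechanism
that guarantees $(1-26\eps)/k$. The notation $O(\cdot)$ and $o(\cdot)$
refers to $k\to\infty$, with bounds that depend on $\eps$ alone. Put
\[
\rho=(1-25\eps)/k,\qquad s=\eps^4k,\qquad s_0=(1-\eps)s.
\]
We write $\mu=\sum_j\mu_j$ and call $\mu(X)$ the {\em mass} of $X$.
When a quantile is not unique we take the leftmost one.

An {\em offer} is a function $x:[0,1]\to[0,1]$, and its {\em value} to
player $i$ is $\int x\,d\mu_i$. A random interval $I$ {\em implements}
$x$ if $\E[\nu(I)]=\int x\,d\nu$ for every non-atomic measure $\nu$.
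Each player will be given her best offer from a menu that does not
depend on her declaration, which ensures truthfulness. The task is to
design menus whose best offers can be implemented by intervals that
are always valuable and always disjoint.

There are two kinds of offers. A player with a concentrated measure
takes a {\em local offer}. She occupies very little room, but becomes
a wall. A player whose measure is spread out takes a {\em market
  offer}, and buys room in the gaps between the walls. Each wall
creates one more gap but removes one buyer. For this reason the total
price of the cake can be kept close to $k$, and a buyer can find a
piece of price one that is worth nearly $1/k$ to her.

\subsubsection{Local offers}
Player $j$ has a random {\em seed}, which consists of three
independent parts.
\begin{itemize}
\item Let $\nu_j$ be the average of the other players' measures. Cut
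  the cake into $N=\lfloor k^{0.1}\rfloor$ intervals of equal
  $\nu_j$-measure, and draw one point from each according to $\nu_j$,
  independently. These points cut the cake into $N+1$ closed {\em
    cells}, each of mass at most $3k^{0.9}$.
\item Each cell $c$ gets an independent multiplier $\theta_c$, uniform
  on $[\half,1]$.
\item A level $h\in[k^{-0.995},k^{-0.99}]$ is drawn so that $\log h$
  is uniform.
\end{itemize}
Using quantiles of $\nu_j$, cut each cell into $O(k^{0.94})$ open {\em
  strips}, each of measure at most $k^{-0.04}$ under $\sum_{l\neq
  j}\mu_l$. The local offers are the functions
\[
x=h\,\theta_c\,\bigl(1-|S|k^{-0.98}\bigr)\one_S,
\]
where $c$ is a cell and $S$ is a union of $|S|$ of its strips. Let
$a=\max_c\theta_c\mu_j(c)$. Taking all the strips of a cell shows that
the value $u$ of the best local offer satisfies
\begin{equation}
  \label{eq:local_value}
  \bigl(1-O(k^{-0.04})\bigr)ha\leq u\leq ha.
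\end{equation}

\begin{lemma}
  \label{lem:local}
  If $u>0$, then the best local offer is implemented by a random
  interval that lies in a strip, is always worth at least
  $(1-k^{-0.01})u$ to player $j$, and contains a point drawn from
  $\mu_j$ conditioned on $S$. It contains any fixed point with
  probability at most $k^{-0.99}$.
\end{lemma}
\begin{proof}
  Removing a strip $X$ from $S$ does not increase the value, so
  $\mu_j(X)\geq k^{-0.98}\mu_j(S)\geq k^{0.01}u$. Draw a point from
  $\mu_j$ conditioned on $S$, and let $X$ be its strip. Round
  $\mu_j(X)/u$ up or down to a random integer $r$ with
  $\E[1/r]=u/\mu_j(X)$. Cut $X$ into $r$ intervals of equal
  $\mu_j$-measure and take the one containing the point. Its value is
  at least $u/(1+k^{-0.01})$. Each point of $X$ is covered with
  probability $u/\mu_j(S)$, which is the height of the offer, except
  for finitely many points that are covered less often.
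\end{proof}

We call this interval a {\em local piece}. We also say that $j$ is
{\em near} an interval or a point $X$ if some closed interval of mass
at most $3k^{0.9}$ meets the closure of $X$ and is worth at least
$\half k^{-0.01}$ to her. When $X$ has mass $O(1)$, all such intervals
lie in a single interval of mass $O(k^{0.9})$. Therefore
\begin{equation}
  \label{eq:near}
  \mu(X)=O(1)\quad\Longrightarrow\quad
  O(k^{0.91})\text{ players are near }X.
\end{equation}

\subsubsection{Forecasting the walls}
The menu of a player has to reflect where the walls will be. Their
positions depend slightly on her own declaration, so we use a
forecast.

Cut the cake into $Z=\lfloor k^{0.95}\rfloor$ closed intervals of
equal $\mu_j$-measure, the {\em zones} of player $j$. Her {\em
  forecast} $z_j$ is generated as follows. Draw a seed, and let $c^*$
be the cell that attains $a$. If $ha<1/(2k)$, put $z_j=\emptyset$.
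Otherwise $\mu_j(c^*)\geq\half k^{-0.01}$, and we draw a point from
$\mu_j$ conditioned on $c^*$. If the zone of this point is contained
in $c^*$ then $z_j$ is that zone, and if not then $z_j=\emptyset$.

Let $R_j$ be the law of $z_j$. For $i\neq j$, define $R_j^i$ in the
same way, but with $\mu_i$ omitted from the average $\nu_j$. The {\em
  noisy} versions $\widetilde R_j$ and $\widetilde R_j^i$ are obtained
by replacing the forecast, with probability $k^{-0.1}$, by an
independent one, which is $\emptyset$ with probability $\half$ and is
otherwise a uniformly random zone of $j$.

Player $j$ also has a {\em cut} $y_j$. It is $\emptyset$ with
probability $1-\eps$. Otherwise it is a uniformly random one of the
$k^2-1$ points that divide the cake into $k^2$ intervals of equal
$\mu_j$-measure.

\begin{definition}
  A {\em layout} is a list $\omega=(z_j,y_j)_{j\leq k}$. Its $2k$
  entries are its {\em obstacles}, and the components of $(0,1)$ minus
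  the obstacles are its {\em gaps}. We use three laws on layouts, each
  with independent entries. Under $\P$ the forecasts have laws $R_j$,
  and under $\Pt$ they have laws $\widetilde R_j$. Under $\P_i$ we set
  $z_i=y_i=\emptyset$, and the other forecasts have laws $\widetilde
  R_j^i$.
\end{definition}

There are finitely many layouts, and $O(k^6)$ intervals that can be
gaps. The law $\P_i$ does not depend on $\mu_i$. We write $\E_i$ for
its expectation.

\begin{lemma}
  \label{lem:stable}
  The ratio $\widetilde R_j^i/\widetilde R_j$ is everywhere
  $1+O(k^{-0.69})$. The total variation distance between $\P_i$ and
  $\Pt[\,\cdot\mid z_i=y_i=\emptyset]$ is $o(1)$. Under each of the
  three laws, the expected number of obstacles containing a fixed
  point is $o(1)$.
\end{lemma}
\begin{proof}
  Omitting $\mu_i$ changes $\nu_j$ by $O(1/k)$ in total variation, and
  moves each quantile across a set of $\nu_j$-measure $O(1/k)$. The
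  law of each of the $N$ random points therefore changes by $O(N/k)$,
  and the law of the seed by $O(N^2/k)=O(k^{-0.8})$. Given the seed,
  each zone has probability at most $2k^{0.01}/Z$. So $R_j$ and
  $R_j^i$ differ by $O(k^{-0.79}/Z)$ on each zone, and by
  $O(k^{-0.8})$ on $\emptyset$. The noise gives these outcomes
  probability at least $k^{-0.1}/(2Z)$ and $k^{-0.1}/2$, which proves
  the first claim. The relative entropy between the two product laws
  is then $O(k\cdot k^{-1.38})$, and Pinsker's inequality gives the
  second.

  Under $\P$, only a player near a point $t$ can have a forecast
  containing $t$. By~\eqref{eq:near} the expected number of such
  forecasts is $O(k^{0.92}/Z)=o(1)$. The noise adds $O(k^{0.9}/Z)$ and
  the cuts add $O(1/k)$. The bound passes to $\P_i$ by the first
  claim.
\end{proof}

A gap in a forecast might contain a true wall. To exclude this we
allow only gaps that have a fair chance of being unobstructed. Call an
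open interval $g$ {\em usable} for $i$ if
\[
\P_i[\text{no obstacle meets }g]\geq p_0,
\]
where the constant $p_0$ is given by the next lemma.

\begin{lemma}
  \label{lem:usable}
  There is a $p_0=p_0(\eps)>0$ such that every $t\in(0,1)$ lies in a
  gap usable for $i$ with $\P_i$-probability at least $1-\eps^6$.
\end{lemma}
\begin{proof}
  Choose constants $M\geq1$ and $\kappa>0$ with
  $2e^{-M}+12M\kappa<\eps^6/2$. For an obstacle $o$, put
  $\varphi_o(X)=\P_i[o\text{ meets }X]$. Let $X=(l,r)$ be the largest
  interval around $t$ with $\sum_o\varphi_o((l,t])\leq M$ and
  $\sum_o\varphi_o([t,r))\leq M$. If $l>0$ then
  $\sum_o\varphi_o([l,t])\geq M$, so some obstacle meets $[l,t]$ with
  probability at least $1-e^{-M}$. The same holds on the right. By
  Lemma~\ref{lem:stable}, $t$ lies in a gap $g\subseteq X$ with
  probability at least $1-2e^{-M}-o(1)$.

  At most $4M$ obstacles have $\varphi_o(X)>\half$. Fix one of them,
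  and consider the event that $\varphi_o(g)>1-\kappa$. If $o$ falls to
  the left of $t$, with right endpoint $e$, then this event requires
  that $\P_i[o\neq\emptyset,\ \max o\leq e]<\kappa$. Such an $e$
  occurs with probability at most $\kappa$. The same bound applies
  when $o$ falls to the right of $t$, and when $o$ is empty.

  Hence, with probability at least $1-\eps^6$, we have $g\subseteq X$
  and $\varphi_o(g)\leq1-\kappa$ for all these obstacles. Using
  $1-x\geq e^{-2x}$ for the remaining ones, we get
  $\prod_o(1-\varphi_o(g))\geq\kappa^{4M}e^{-4M}$. Take this number as
  $p_0$.
\end{proof}

\subsubsection{Market offers}
Fix a layout $\omega$. Its {\em buyers} are the players with
$z_j=\emptyset$. Let $m$ be their number and put $K=(1+20\eps)m+\eps
k$. Give each gap the weight $w(g)=1$, and go through the buyers in
order of their indices. Buyer $j$ faces the prices
\[
n_j(\omega,g)=\Bigl\lceil K\,w(g)\Big/\sum_{g'}w(g')\Bigr\rceil .
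\]
She goes through the gaps in decreasing order of
$\mu_j(g)/n_j(\omega,g)$, breaking ties from left to right, and buys
them until she has spent $(1+\eps)s$. The last gap may be bought
fractionally. Let $e_j(\omega,g)\in[0,1]$ be the fraction of $g$ that
she buys. Then each $w(g)$ is multiplied by
$(1+\eps)^{e_j(\omega,g)}$. These purchases serve only to define the
prices, and many buyers may buy the same gap. The prices $n_j$ do not
depend on $\mu_j$.

\begin{lemma}
  \label{lem:prices}
  For every layout $\omega$ and every gap $g$ of $\omega$,
  \[
  \sum_{j:\,z_j=\emptyset}e_j(\omega,g)\leq
  \Bigl(\frac{(1+\eps)^2}{1+20\eps}+o(1)\Bigr)s .
  \]
  If $\omega$ has at most $2\eps k-1$ nonempty cuts, then
  $\sum_gn_j(\omega,g)\leq(1+23\eps)k$ for every buyer $j$.
\end{lemma}
\begin{proof}
  Since $(1+\eps)^x\leq1+\eps x$ on $[0,1]$, buyer $j$ multiplies the
  total weight by at most $1+\eps\sum_gn_je_j/K\leq1+\eps(1+\eps)s/K$.
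  The initial total is at most $2k+1$. Comparing the final weight of
  $g$ with the final total gives
  \[
  \log(1+\eps)\sum_je_j(\omega,g)\leq\log(2k+1)+\eps(1+\eps)sm/K .
  \]
  The first claim follows, as $\log(1+\eps)\geq\eps/(1+\eps)$. The sum
  of the prices is at most $K$ plus the number of gaps, and under the
  hypothesis of the second claim there are at most $k-m+2\eps k$ gaps.
\end{proof}

A {\em plan} for player $i$ specifies a number $q(\omega,g)\in[0,1]$
for each layout $\omega$ in the support of $\P_i$ and each gap $g$ of
$\omega$ usable for $i$. Elsewhere $q=0$. The plan's {\em spending} in
$\omega$ is $\sum_gq(\omega,g)n_i(\omega,g)$. We require the spending
to be at most $s$ in every layout, and its $\P_i$-expectation $\sigma$
to be at most $s_0$. The plan defines the market offer
\[
x=\frac1d\sum_g\E_i[q(\omega,g)]\,\one_g,
\qquad\text{where } d=(1-\eps)s_0+\eps\sigma .
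\]
Since $(1-\eps)^2s\leq d\leq s$, we have $x\leq2/s$. The dependence of
$d$ on $\sigma$ rewards the player for giving up gaps that she values
little.

Let $q_i$ be a plan whose offer has the largest value, $U_i$. We may
and do assume that in each layout $q_i$ buys the usable gaps in the
order used for $e_i$. Indeed, rearranging a fixed amount of spending
in this order does not lower the value. Call a gap $g$ of $\omega$
{\em good} if $\mu_i(g)\geq\rho\,n_i(\omega,g)$.

\begin{lemma}
  \label{lem:market}
  The plan $q_i$ buys only good gaps. Its offer is implemented by a
  random interval that is always worth at least $\rho$ to player $i$.
  In particular $\rho\leq U_i\leq2/s$.
\end{lemma}
\begin{proof}
  Changing the expected spending on a pair $(\omega,g)$ by $\Delta$
  changes $dU_i$ by $\Delta\mu_i(g)/n_i(\omega,g)$, and changes $d$ by
  $\eps\Delta$. Spending can always be reduced, so every gap that is
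  bought has $\mu_i(g)/n_i(\omega,g)\geq\eps U_i$. If $\eps
  U_i\geq\rho$, this proves the first claim.

  Suppose that $\eps U_i<\rho$. By Lemmas~\ref{lem:usable}
  and~\ref{lem:prices}, Markov's inequality and the law of large
  numbers, with $\P_i$-probability at least $1-\eps/2$ the usable gaps
  are worth at least $1-\eps$ and the prices sum to at most
  $(1+23\eps)k$. The gaps that are not good are then worth at most
  $1-2\eps$, so the good usable gaps are worth at least $\eps$. Call
  such a layout {\em typical}. Call a layout {\em rich} if its good
  usable gaps have total price at least $s$.

  If the layouts that are typical but not rich had probability
  $\eps/2$ or more, then buying a $1-\eps$ fraction of all their good
  usable gaps would be a plan of value at least
  $(1-\eps)\eps^2/(2s)>\rho/\eps>U_i$. So the rich layouts have
  probability at least $1-\eps$.

  We claim that the expected spending on good gaps equals $s_0$.
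  Otherwise some rich layout has spending less than $s$ on good gaps,
  and so has a good usable gap that is not fully bought. We can then
  improve the plan by buying more of this gap. If a gap that is not
  good is bought in the same layout, we move spending from it. If not,
  the layout has budget to spare, and we move spending from such a gap
  in another layout. If only good gaps are bought, then $\sigma<s_0$
  and we simply spend more, which helps because $\rho>\eps U_i$. This
  proves the claim. Thus $q_i$ always buys only good gaps, and either
  $\sigma=s_0$ or $U_i\geq\rho/\eps$.

  To implement the offer, cut each gap $g$ that is bought in $\omega$
  into $r$ intervals of equal $\mu_i$-measure, and give each of them
  the weight $\P_i[\omega]q_i(\omega,g)/d$. For any choice of the
  numbers $r$, the weighted indicators add up to the offer outside a
  finite set. If $n_i(\omega,g)\leq r\leq\mu_i(g)/\rho$ then every
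  interval is worth at least $\rho$. The choice $r=n_i(\omega,g)$
  gives total weight $\sigma/d\leq1$. The choice
  $r=\lfloor\mu_i(g)/\rho\rfloor$ gives total weight at least
  $\max(\sigma/d,U_i/(2\rho))\geq1$. A convex combination of the two
  systems of weights is the required probability distribution.
\end{proof}

We call this interval a {\em market piece}, and label it by the gap
from which it was cut.

\subsubsection{Asymptotically fair division}
For each value of her seed, let player $i$ take her best local offer
if its value exceeds $U_i$, and her best market offer otherwise.
Implement the chosen offer by Lemma~\ref{lem:local} or
Lemma~\ref{lem:market}. Let $D_i$ be the law of the resulting piece,
averaged over the seed.

\begin{mechanism}
  \label{mech:main}
  Given the declared measures, form $D_1,\ldots,D_k$. Output a random
  division in which, for each $i$, the interval of player $i$ has law
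  $D_i$.
\end{mechanism}

\begin{proposition}
  \label{prop:main}
  For large $k$, Mechanism~\ref{mech:main} is truthful and guarantees
  $(1-26\eps)/k$.
\end{proposition}
\begin{proof}
  The law of the seed of player $i$, her local offers and her market
  offers are all determined by the declarations of the others. Her
  expected utility is the average, over the seed, of the true value of
  the offer chosen for her. Declaring the truth maximizes this value
  for every seed.

  A market piece is worth at least $\rho$. A local offer is taken only
  if its value exceeds $U_i\geq\rho$, so a local piece is worth at
  least $(1-k^{-0.01})\rho$.
\end{proof}

What remains is to show that the mechanism is well defined, that is,
that the $k$ random intervals can be kept from overlapping.

\begin{theorem}
  \label{thm:packing}
  If $k$ is large enough in terms of $\eps$, then for all declared
  measures there is a distribution over divisions whose marginals are
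  exactly $D_1,\ldots,D_k$.
\end{theorem}

This is proved in Appendix~\ref{app:packing}. Together with
Proposition~\ref{prop:main} it gives Theorem~\ref{thm:main}.

\section{Indivisible Goods}
Let the goods $\mathcal C=\{a_1,\ldots,a_n\}$ be arranged on a line in
this order. Each player has a nonnegative additive utility $\mu_i$
with $\mu_i(\mathcal C)>0$.

\begin{theorem}
  For every $\eps>0$ and $k\geq k_0(\eps)$ there is a mechanism,
  truthful in expectation, that gives the players disjoint blocks
  $C_1,\ldots,C_k$ of consecutive goods, not necessarily covering
  $\mathcal C$, such that with probability one
  \[
  \mu_i(C_i)\geq(1-\eps)\frac{\mu_i(\mathcal C)}k-2\max_l\mu_i(\{a_l\})
  \]
  for every truthful player $i$.
\end{theorem}
\begin{proof}
  Spread the utility of $a_l$ uniformly over $((l-1)/n,l/n)$,
  normalize, and run the mechanism of Theorem~\ref{thm:main}. Then
  draw $\tau$ uniformly from $(0,1)$, and give $a_l$ to the owner of
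  the point $(l-1+\tau)/n$, if there is one. A player receives each
  good with probability equal to the fraction of it that her interval
  covers. Expected utilities are therefore unchanged, for true and
  false declarations alike, and the mechanism remains truthful. Her
  goods are consecutive, and she loses at most the two goods that her
  interval covers only in part.
\end{proof}

When every good has utility in $\{1,\ldots,M\}$, as in~\cite{MT}, each
player receives at least a $1-\eps-2Mk/n$ fraction of her fair share.

\appendix
\section{Existence of a distribution on divisions with the prescribed
  marginals}
\label{app:packing}

Market pieces keep their labels throughout, and $\gamma=1/\log k$. We
prove an approximate statement that tolerates small changes in the
marginals, and this turns out to be enough.

\begin{lemma}
  \label{lem:approx}
  Let $D_1',\ldots,D_k'$ be probability distributions with
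  $(1-\gamma)D_i\leq D_i'\leq(1+\gamma)D_i$. For large $k$ there is a
  distribution over divisions whose marginals $D_i''$ satisfy
  \[
  (1-k^{-0.001})D_i'\leq D_i''\leq(1+k^{-0.001})D_i'.
  \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
  Put $D_i^{(1)}=D_i$. Suppose that each $D_i^{(r)}$ is a probability
  distribution whose density with respect to $D_i$ is within
  $\gamma/2$ of one. Apply the lemma to $D_i'=2D_i^{(r)}-D_i$, and put
  \[
  D_i^{(r+1)}=2D_i^{(r)}-D_i''=D_i+D_i'-D_i''.
  \]
  Its density is within $2k^{-0.001}\leq\gamma/2$ of one, so the
  construction can be repeated. Since $D_i^{(r)}=\half D_i''+\half
  D_i^{(r+1)}$, using the distribution from step $r$ with probability
  $2^{-r}$ gives exactly the marginals $D_i$.
\end{proof}

\subsection{Tools}
An event is {\em overwhelming} if it fails with probability at most
$\exp(-k^c)$ for large $k$, where $c>0$ is an absolute constant. An
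intersection of polynomially many such events is overwhelming. We use
the following standard facts.
\begin{enumerate}
\item[(T1)] Suppose that a martingale starts at zero, has differences
  bounded by $b$ in absolute value, and has conditional variances
  summing to at most $V$. Then its final value is at least $t$ in
  absolute value with probability at most
  $2\exp(-t^2/(2V+2bt))$~\cite{Freedman}.
\item[(T2)] If $Y_l\in[0,b]$ are adapted and their conditional
  expectations given the past sum to at most $m$, then $\sum_lY_l\geq
  2m+t$ with probability at most $e^{-t/b}$. This follows from
  $e^y\leq1+2y$ on $[0,1]$ and Markov's inequality.
\item[(T3)] Let finitely many open intervals have nonnegative weights,
  with each point covered by total weight at most one. Then there is a
  random family of disjoint intervals that contains each with
  probability equal to its weight. Similarly, a nonnegative matrix
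  with row sums one and column sums at most one is an average of
  matchings that cover all the rows. Both facts follow from total
  unimodularity~\cite[Chapter 19]{Schrijver}.
\end{enumerate}

\paragraph{Windows.}
Let $\lambda(X)$ be $\mu(X)$ plus the $\P$-expected number of
forecasts whose left endpoint is in $X$. By Lemma~\ref{lem:stable} the
atoms of $\lambda$ have size $o(1)$. If $g$ is usable for $i$, then
the $\P_i$-expected number of obstacles meeting $g$ is at most
$\log(1/p_0)$. The cut of a player $j\neq i$ meets $g$ with
probability at least $\eps(\mu_j(g)-k^{-2})$, and $R_j\leq2\widetilde
R_j^i$. Hence
\[
\lambda(g)\leq\Lambda:=\eps^{-1}\log(1/p_0)+3 .
\]
Partition the cake into consecutive intervals with $\lambda$-measure
in $(\Lambda,\Lambda+1]$, except that the last may be smaller. A {\em
  window} is the closure of the union of two consecutive ones. There
are $O(k)$ windows. Each has mass $O(1)$ and meets at most four
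others. Every usable interval lies in a window, and we {\em assign} it
to one such window.

The expected number of obstacles meeting a window $W$ is $O(1)$ under
$\P$. Couple $\P$ and $\Pt$ by adding the noise. The expected number
of obstacles meeting $W$ that are removed or added is then at most
\begin{equation}
  \label{eq:noise}
  k^{-0.1}\Bigl(O(1)+\sum_j\bigl(\mu_j(W)+O(1/Z)\bigr)\Bigr)=o(1).
\end{equation}

\paragraph{Players who use the market are spread out.}
Let $\pi_i$ be the probability that player $i$ takes her market offer.
When she does, \eqref{eq:local_value} and $U_i\leq2/s$ give
$ha\leq3/s$, so each of her cells is worth $O(k^{-0.005})$ to her. An
interval of mass $O(k^{0.9})$ meets $O(1)$ cells. Thus
\begin{equation}
  \label{eq:spread}
  \pi_i>0,\quad \mu(X)=O(k^{0.9})\quad\Longrightarrow\quad
  \mu_i(X)=O(k^{-0.005})
\end{equation}
for intervals $X$. Also, $h$ is independent of $a$, so the event
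$1/(2k)\leq ha\leq3/s$ has probability $O(\gamma)$. Therefore
\begin{equation}
  \label{eq:borderline}
  \pi_i\leq R_i(\emptyset)+O(\gamma).
\end{equation}

\begin{lemma}
  \label{lem:concentration}
  Let $\pi_i>0$, and let $X_1,X_2,\ldots$ be finitely many independent
  random variables. Suppose that each value of each $X_l$ has a {\em
    footprint}, which is a union of $O(1)$ intervals of mass
  $O(k^{0.9})$, and that the expected number of footprints meeting any
  one window is $O(1)$. Let $f=\sum_Wf_W$, where $0\leq f_W\leq(\log
  k)\mu_i(W)$, and where $f_W$ is unchanged when an $X_l$ is switched
  between two values whose footprints miss $W$. Then the event $|f-\E
  f|\leq k^{-0.002}$ is overwhelming, even when one $X_l$ is fixed at
  an arbitrary value.
\end{lemma}
\begin{proof}
  Let $c_l$ be the sum of $(\log k)\mu_i(W)$ over the windows that
  meet the footprint of $X_l$. Then $c_l=O(k^{-0.005}\log k)$
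  by~\eqref{eq:spread}, and $\sum_l\E c_l=O(\log k)$. The $l$th
  difference of the Doob martingale of $f$ is at most $c_l+\E c_l$ in
  absolute value. The conditional variances thus sum to at most
  $4\sum_l\E c_l^2=O(k^{-0.005}\log^2k)$. Apply (T1) with $t=\half
  k^{-0.002}$. Fixing one variable changes $f$ by only
  $O(k^{-0.005}\log k)$.
\end{proof}

\subsection{The load on a gap}
Put $x_i(g)=\pi_i\E_i[q_i(\omega,g)]/d_i$, where $d_i$ is the value of
$d$ for the plan $q_i$. Under $D_i$, the market pieces labelled $g$
cover any one point with probability at most $x_i(g)$. Each is worth
at least $\rho$, so
\begin{equation}
  \label{eq:mass}
  D_i[\text{label }g]\leq x_i(g)\mu_i(g)/\rho .
\end{equation}
Moreover $\sum_{g\ni t}x_i(g)\leq2\pi_i/s$ for every point $t$. Let
$p_g=\Pt[g\text{ is a gap}]$. The next lemma says that nearly all of
the demand for a gap fits into it.

\begin{lemma}
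  \label{lem:load}
  There are numbers $0\leq x_i^*(g)\leq x_i(g)$, which vanish when
  $\pi_i<\sqrt\gamma$, such that for all $i$, $g$ and $t$,
  \[
  x_i^*(g)=O(p_g/k),\qquad
  \sum_jx_j^*(g)\leq(1-10\eps)p_g,\qquad
  \sum_{g\ni t}\bigl(x_i(g)-x_i^*(g)\bigr)=o(1/k).
  \]
\end{lemma}
\begin{proof}
  For a player with $\pi_i<\sqrt\gamma$ the first and third bounds are
  immediate. Let $\pi_i\geq\sqrt\gamma$, and let $f(\omega)$ be the
  $\mu_i$-measure of the gaps of $\omega$ that are usable for $i$.
  Group the gaps by their windows. Lemma~\ref{lem:concentration} shows
  that $f$ is within $o(1)$ of a constant with probability $1-o(1)$,
  when $z_i=y_i=\emptyset$ and the other entries are drawn from $\P$.
  By~\eqref{eq:noise}, the noise changes $f$ by $o(1)$ in mean
  absolute value. So by Lemma~\ref{lem:stable} the same concentration
  holds under $\P_i$. As $\E_if\geq1-\eps^6$, the set $\Omega_i$ of
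  layouts with $f\geq1-\eps^5/2$ has $\P_i$-probability $1-o(1)$.

  For $\omega\in\Omega_i$ we have $q_i(\omega,g)\leq e_i(\omega,g)$.
  To see this, let $g$ be bought by $q_i$. The unusable gaps that
  precede $g$ in the buying order are good, since $g$ is, so their
  total price is at most $\eps^5/(2\rho)\leq\eps s$. The extra budget
  $\eps s$ of $e_i$ pays for them. Now define
  \[
  x_i^*(g)=\frac{\pi_i}{d_i}\sum_{\omega\in\Omega_i}
  \min\bigl(\P_i[\omega],\,\Pt[\omega\mid z_i=y_i=\emptyset]\bigr)\,
  q_i(\omega,g).
  \]
  The third bound follows from Lemma~\ref{lem:stable}, because at most
  one gap of a layout contains $t$. By~\eqref{eq:borderline} we have
  $\pi_i/\Pt[z_i=y_i=\emptyset]\leq(1+o(1))/(1-\eps)$. Hence
  \[
  x_i^*(g)\leq\frac{1+o(1)}{(1-\eps)^3s}
  \sum_{\omega:\ z_i=\emptyset,\ g\text{ is a gap}}
  \Pt[\omega]\,e_i(\omega,g).
  \]
  This gives the first bound. Summing over $i$ and using
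  Lemma~\ref{lem:prices} gives the second, since
  $(1+\eps)^2(1-\eps)^{-3}(1+20\eps)^{-1}\leq1-12\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
We place the local pieces first. Most of the market demand is then
served in the gaps of the layout, and the small remainder in windows
that are set aside for it.

\paragraph{Step 1: drawing the local pieces.}
For an interval $X$ put
\[
H_j(X)=C\bigl(k^{0.01}\mu_j(X)+k^{-0.99}\one[j\text{ is near }X]\bigr),
\]
with $C$ a large constant. A local offer that is taken has value above
$1/(2k)$, so $\mu_j(S)\geq\half k^{-0.01}$. Its piece can meet $X$
only if the point drawn in Lemma~\ref{lem:local} is in $X$, or if the
piece contains an endpoint of $X$. So, for every seed, the local piece
meets $X$ with probability at most $\half H_j(X)$. Let $L_j$ be $D_j'$
conditioned on the piece being local, when this has positive
probability. Then $L_j[\text{the piece meets }X]\leq H_j(X)$.
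By~\eqref{eq:near} and the definition of the strips, for every window
$W$ and every local piece $J$ of player $j$,
\begin{equation}
  \label{eq:H}
  \sum_lH_l(W)=O(k^{0.01}),\qquad \sum_{l\neq j}H_l(J)=O(k^{-0.03}).
\end{equation}

We construct independent triples $X_j=(z_j,y_j,I_j)$ such that the
layout $\omega=(z_j,y_j)_j$ has law $\P$, and $I_j$ has law $D_j'$
with every market piece replaced by $\emptyset$. Call $I_j$ a {\em
  misfit} if $I_j\not\subseteq z_j$. We arrange that
\begin{equation}
  \label{eq:misfit}
  \text{the expected number of misfits meeting any one window is }o(1).
\end{equation}

Suppose first that $D_j'=D_j$. Use one seed for both $z_j$ and $I_j$.
If the player takes the local offer $(c,S)$, then $ha\geq1/(2k)$, so
the forecast draws a point from $c^*$. If $c=c^*$ and this point is in
$S$, use it in Lemma~\ref{lem:local}. Otherwise draw a fresh point.

By~\eqref{eq:local_value}, both $\mu_j(S)/\mu_j(c)$ and
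$\theta_c\mu_j(c)/a$ are at least $1-O(k^{-0.04})$. Only cells worth
at least $\half k^{-0.01}$ can be chosen, and there are at most
$2k^{0.01}$ of them. Given the other multipliers, such a cell can be
chosen without being $c^*$ only if its multiplier lies in an interval
of length $O(k^{-0.04})$. So a fresh point is needed with probability
$O(k^{-0.03})$. By~\eqref{eq:H}, fresh points contribute
$O(k^{-0.02})$ to~\eqref{eq:misfit}.

If the point is shared, a misfit meeting $W$ can arise in two ways,
and only for the $O(k^{0.91})$ players near $W$. The zone may protrude
from $c^*$, which has probability at most $4k^{0.01}/Z$. Or the piece
may contain an endpoint of a zone. In that case it contains a zone
endpoint lying in $W$ or an endpoint of $W$, which has probability at
most $k^{-0.99}(Z\mu_j(W)+3)$. Summed over these players, both
contributions are $O(k^{-0.03})$. This proves~\eqref{eq:misfit}, and
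shows that the expected number of $I_j$ meeting $W$ is $O(1)$.

For general $D_j'$, replace $I_j$ with probability $\gamma$ by an
independent sample from $(D_j'-(1-\gamma)D_j)/\gamma\leq2D_j$, again
with market pieces replaced by $\emptyset$. This gives the right law
and adds $O(\gamma)$ to~\eqref{eq:misfit}.

Let $T_j$ be the indicator of $I_j=\emptyset$, and put $\pi_j'=\E
T_j$. The players with $T_j=1$ are to receive market pieces. Below,
``overwhelming'' also means overwhelming conditionally on any value of
any single $X_j$.

\paragraph{Step 2: placing the local pieces.}
Go through the players with $T_j=0$ in order. If a sample from $L_j$
would meet the pieces already placed with probability more than
$k^{-0.025}$, {\em abort}, and place no more local pieces. Otherwise
give player $j$ the piece $I_j$, provided that it misses those pieces.
If it does not, give her a {\em substitute}, drawn from $L_j$
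conditioned on missing them.

Given the past, the law of the piece placed for $j$ is at most $2L_j$,
and the law of her substitute is at most $2k^{-0.025}L_j$. The
probability tested for $j$ is at most $\sum_{l<j}Y_l$, where $Y_l$ is
the $L_j$-probability of meeting the piece placed for $l$.
By~\eqref{eq:H}, each $Y_l$ is $O(k^{-0.03})$, and their conditional
expectations sum to at most
\[
2\int\sum_{l\neq j}H_l(J)\,dL_j(J)=O(k^{-0.03}).
\]
Fixing one triple affects only one of these bounds. So by (T2) the
event that we do not abort is overwhelming. Also, the expected number
of substitutes meeting a window is $O(k^{-0.015})$, both
unconditionally and given $T_i=1$.

\paragraph{Step 3: splitting the market demand.}
Call an interval {\em clear} if it meets no $I_j$ and no substitute.
{\em Mark} each window independently with probability $\eps/10$. A
window is {\em reserved} if it is marked and meets no other marked
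window. A usable interval is {\em live} if it is a clear gap of
$\omega$ that meets no marked window. Live gaps and reserved windows
are all disjoint from each other.

Let $p_g'$ be the probability that $g$ is a clear gap.
By~\eqref{eq:noise}, \eqref{eq:misfit} and Step 2, with probability
$1-o(1)$ every gap of the noisy layout that lies in $W$ is a clear gap
of $\omega$. The gaps of a layout are disjoint, so
\begin{equation}
  \label{eq:clear}
  \sum_{g\subseteq W}\mu(g)\max(p_g-p_g',0)=o(1).
\end{equation}

For $g$ usable for $i$, call the pair $(i,g)$ {\em regular} if
\[
\pi_i\geq\sqrt\gamma,\qquad p_g\geq k^{-10},\qquad
\Pr[g\text{ is live},\,T_i=1]\geq(1-\eps)\pi_i'p_g .
\]
Let $F_i(g,J)$ be the $D_i'$-probability of the market piece $J$ with
label $g$. There are finitely many such pieces. Write
$F_i=F_i^*+F_i^\circ$, where $F_i^*(g,J)=F_i(g,J)\,x_i^*(g)/x_i(g)$
for regular pairs with $x_i(g)>0$, and $F_i^*(g,J)=0$ otherwise. We
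claim that for every window $W$,
\begin{equation}
  \label{eq:rest}
  \sum_i\sum_{g\subseteq W}\sum_JF_i^\circ(g,J)=o(1).
\end{equation}

By~\eqref{eq:mass} and Lemma~\ref{lem:load}, the part of this sum due
to $x_i-x_i^*$ is
\[
O(k)\sum_i\int_W\sum_{g\ni t}\bigl(x_i(g)-x_i^*(g)\bigr)\,d\mu_i(t)=o(1).
\]
The rest is $O(\sum_{g\subseteq W}p_g\sum_{i\in A_g}\mu_i(g))$, where
$A_g$ is the set of players with $x_i^*(g)>0$ for whom $(i,g)$ is not
regular. The gaps with $p_g<k^{-10}$ contribute $O(k^{-4})$. Those
with $p_g'<(1-\eps/4)p_g$ contribute $o(1)$, by~\eqref{eq:clear}.

Consider any other $g$. It avoids the marked windows with probability
at least $1-\eps/2$, independently of Steps 1 and 2. So each $i\in
A_g$ has $\E[T_i\mid g\text{ is a clear gap}]\leq(1-\eps/4)\pi_i'$. On
the other hand $\sum_{i\in A_g}\mu_i(g)^2=O(k^{-0.005})$
by~\eqref{eq:spread}, so by (T1) the event
\[
\sum_{i\in A_g}\mu_i(g)(\pi_i'-T_i)\leq k^{-0.002}
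\]
is overwhelming. It stays so given that $g$ is a clear gap, since
$p_g'\geq k^{-11}$. Taking conditional expectations gives $\sum_{i\in
  A_g}\mu_i(g)=O(k^{-0.002}/\sqrt\gamma)=o(1)$. Finally
$\sum_{g\subseteq W}p_g=O(1)$, because $O(1)$ obstacles meet $W$ in
expectation. This proves~\eqref{eq:rest}.

\paragraph{Step 4: slots and bids.}
For regular pairs put
\[
v_i(g,J)=F_i^*(g,J)\big/\Pr[g\text{ is live},\,T_i=1],
\]
and otherwise put $v_i(g,J)=0$. By~\eqref{eq:mass} and
Lemma~\ref{lem:load}, $\sum_Jv_i(g,J)=O(\mu_i(g)/\pi_i')$. Fix $g$,
and give each piece $J\subseteq g$ the weight $\sum_i\pi_i'v_i(g,J)$.
The total weight is $O(1)$, and each point is covered by weight at
most
\[
(1+\gamma)(1-10\eps)/(1-\eps)\leq1-8\eps .
\]

Choose $O(1)$ points in the closure of $g$, including its endpoints,
so that the pieces with an endpoint strictly between any two
consecutive points have total weight at most $\eps$. A {\em slot} of
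$g$ is an open interval between any two of the chosen points. Let
$r_g=O(1)$ be the number of slots. Assign each piece to the smallest
slot containing it, and let $Y(Q)$ be the weight assigned to the slot
$Q$. Enlarging the pieces to their slots adds at most $\eps$ to the
weight covering any point. So the weights
\[
\psi(Q)=(1+\eps)\bigl(Y(Q)+\eps/r_g\bigr)
\]
cover each point by at most $(1+\eps)(1-6\eps)\leq1$. Use (T3) to {\em
  select} a random family of disjoint slots of $g$ that contains each
$Q$ with probability $\psi(Q)$. Do this independently for every $g$,
and independently of the previous steps.

Each player with $\pi_i>0$ now makes two kinds of {\em bids} for each
of her market pieces $(g,J)$. Let $Q$ be the slot of $J$, and let $W$
be the window to which $g$ is assigned.
\begin{itemize}
\item If $g$ is live and $Q$ is selected, she bids $v_i(g,J)/\psi(Q)$
  on $Q$.
\item If $W$ is reserved and $J$ is clear, she bids on $W$ the amount
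  \[
  F_i^\circ(g,J)\big/\Pr[W\text{ is reserved},\,J\text{ is clear},\,T_i=1].
  \]
\end{itemize}
The last denominator is at least a constant times $\pi_i'$. Indeed,
$g$ is usable for $i$, so by Lemma~\ref{lem:stable}
and~\eqref{eq:noise} it misses the other players' forecasts with
probability at least $p_0-o(1)$, independently of $T_i$. Given
$T_i=1$, misfits and substitutes meet $W$ with probability $o(1)$. The
marks are independent of all this.

By construction,
\begin{equation}
  \label{eq:bids}
  \E\bigl[T_i\cdot(\text{the bids of $i$ for }(g,J))\bigr]=F_i(g,J).
\end{equation}
So the sum $B_i$ of all her bids satisfies $\E[B_i\mid T_i=1]=1$. Her
possible bids on a window $W$ add up to $O(\mu_i(W))$,
by~\eqref{eq:mass} and the bound following it. Her bids on the slots
of a gap $g$ add up to $O(\mu_i(g)/\sqrt\gamma)$, and live gaps are
disjoint. Hence her bids for all the gaps assigned to $W$ never add up
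to more than $(\log k)\mu_i(W)$.

\paragraph{Step 5: concentration.}
Say that the construction {\em succeeds} if it does not abort and the
following hold.
\begin{enumerate}
\item[(a)] $|B_i-1|\leq5k^{-0.002}$ for every $i$ with $\pi_i>0$.
\item[(b)] On every slot and every window, the bids of the players
  with $T_i=1$ add up to at most $1/(1+\eps)$.
\end{enumerate}
We show that success is overwhelming.

For (a), let $f_i$ be what $B_i$ would be if substitutes were ignored
in deciding which intervals are clear, with the sizes of the bids
unchanged. Apply Lemma~\ref{lem:concentration} to $f_i$. The variables
are the triples $X_j$, with footprint $z_j\cup y_j\cup I_j$, and one
variable for each window $W$, with footprint $W$. The latter records
the mark of $W$ and the selected slots of the gaps assigned to $W$. We
find that $|f_i-\E f_i|\leq k^{-0.002}$ is overwhelming.

A substitute cancels bids of total size at most $\sum_W(\log
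k)\mu_i(W)$, summed over the windows that it meets. This is
$O(k^{-0.005}\log k)$ by~\eqref{eq:spread}. By Step 2
and~\eqref{eq:H}, the conditional expectations of these quantities sum
to $O(k^{-0.015}\log k)$. By (T2), the event $0\leq f_i-B_i\leq
k^{-0.002}$ is overwhelming. Both estimates also hold given $T_i=1$.
Since $B_i=O(\log k)$ and $\E[B_i\mid T_i=1]=1$, it follows that $|\E
f_i-1|\leq3k^{-0.002}$. This proves (a).

For (b), the bids on a slot $Q$ of $g$ add up to at most
$\psi(Q)^{-1}\sum_iT_i\sum_Jv_i(g,J)$, where $J$ runs over the pieces
assigned to $Q$. The sum over $i$ has independent terms of size
$O(k^{-0.005}/\sqrt\gamma)$, and its mean is $Y(Q)=O(1)$. By (T1), the
event that it is at most $Y(Q)+\eps/r_g$ is overwhelming. Likewise,
the bids on a window add up to at most $\sum_iT_ib_i$, where
$b_i=O(k^{-0.005})$ is the sum of all the possible bids of $i$ on that
window. The mean of this sum is $o(1)$ by~\eqref{eq:rest}, and (T1)
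applies again. Fixing one triple changes these sums by $o(1)$.

\paragraph{Step 6: the division.}
Condition on success, and divide the bids of each player with $T_i=1$
by $B_i$. By (a) and (b), her bids now add up to one, while each
selected slot of a live gap and each reserved window receives at most
one. By (T3) we can match these players to distinct slots and windows,
with probabilities equal to their normalized bids. Each of them then
takes a piece in her slot or window, chosen in proportion to her bids
there. The slots and windows are disjoint, and the pieces are clear.
So together with the local pieces of Step 2 we obtain a division.

It remains to compute its marginals. Each possible bid of player $i$
is a constant times the indicator of an event whose probability, given
$T_i=1$, is at least $k^{-11}$. Success is overwhelming given $T_i=1$.
Hence~\eqref{eq:bids} and (a) show that she receives the market piece
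$(g,J)$ with probability $(1+O(k^{-0.002}))F_i(g,J)$.

On local pieces, Step 2 shows that her law is at most
$(1+2k^{-0.025})D_i'$ divided by the probability of success. For the
lower bound, condition on $X_i$, with $I_i=J\neq\emptyset$. Success is
still overwhelming. The piece $J$ meets a previously placed piece with
probability at most $2\sum_{l\neq i}H_l(J)=O(k^{-0.03})$. So her law
on local pieces is at least $(1-O(k^{-0.03}))D_i'$. For large $k$ all
these relative errors are below $k^{-0.001}$, which proves the lemma.
\qed

\end{document}
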